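\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Oad}{\mathcal{O}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Long-Time Estimate in Shape Design\\ for the Navier--Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of J.~S.~H.~Simon on shape design for two-dimensional viscous flow. It states that the optimal values of a time-averaged problem and of its stationary counterpart differ by at most $c(1/T+1/\sqrt{T})$, where $T$ is the time horizon. We give a short proof based on a single differential inequality. It needs neither a priori estimates for the time-dependent velocity nor the existence of optimal shapes. Under the same hypotheses, the argument yields the stronger bound $c/T$, with an explicit constant and for all admissible domains at once. As a consequence, limits of dynamic optimal shapes solve the stationary problem. Finally, an example shows that the rate $1/T$ is optimal.
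\end{abstract}

\noindent\textbf{Key words.} Navier--Stokes equations, shape design, long-time behaviour, energy method

\noindent\textbf{AMS subject classifications.} 49Q10, 35Q30, 35Q93

\section{Introduction}

Shapes meant to operate in an unsteady flow are often designed with a stationary model, which is much cheaper to solve. To justify this practice, one has to show that the dynamic and stationary designs perform almost equally well over a long time interval.

In optimal control, such questions belong to \emph{turnpike} theory. For the two-dimensional Navier--Stokes equations on a fixed domain, S.~Zamorano \cite{zamorano} treated both time-dependent and time-independent controls. Gaps of order $1/T$ between averaged and stationary optimal values also occur in this theory; see for example D.~Pighin \cite{pighin} for semilinear heat equations.

When the domain itself is the unknown, E.~Tr\'elat, C.~Zhang and E.~Zuazua \cite{tzz} obtained a gap of order $1/\sqrt T$ for the heat equation. J.~S.~H.~Simon \cite[Theorem 5.1]{simon} proved the bound $c(1/T+1/\sqrt T)$ for the Navier--Stokes equations, under a smallness condition that makes the stationary flow unique. Recently, M.~Hinze, C.~Kahle and J.~S.~H.~Simon \cite{hks} reached the same bound for a phase-field formulation.

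The proofs in \cite{tzz,simon} follow a common plan. Optimal shapes are first obtained by a compactness argument. On each of the two optimal shapes, a priori bounds for the time-dependent state are then combined with an energy estimate for its distance to the stationary state, by means of the Cauchy--Schwarz inequality in time.

In this note we prove Simon's theorem from the energy inequality for that distance alone. We expand the cost around the stationary state, so that no separate bound on the time-dependent state is needed. The expansion has a quadratic term and a linear term. The first is bounded by the rate of decrease of the energy, and the second by the rate of decrease of its square root. Integration gives a gap of order $1/T$ on every admissible domain, and one simply takes infima.

The tools are classical. The energy inequality is that of the stability theory of J.~Serrin \cite{serrin}, and it is also used in \cite{simon}. Passing to a power of the energy to bound an integral of first order is the device behind S.~{\L}ojasiewicz's finite-length argument for gradient flows \cite{loj}. Our contribution is the shorter deduction and the optimal rate, which to our knowledge has not been recorded for these shape design problems.

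The note is arranged as follows. Section~\ref{sec:problems} states the two problems and Section~\ref{sec:states} collects what we need about the state equations. The main theorem is proved in Section~\ref{sec:proof}. The remaining sections are not needed for that proof: Section~\ref{sec:shapes} treats the convergence of shapes, Section~\ref{sec:examples} gives two examples, and the last section contains closing comments.

\section{Shape Design Problems}\label{sec:problems}

Fix a bounded domain $\D\subset\R^2$ and a non-empty open set $\omega\subset\D$. Let $\Oad$ be \emph{any} non-empty family of Lipschitz open sets $\Omega$ with $\omega\subset\Omega\subset\D$. The choice made in \cite{simon} is the family $\Oad_\omega$ of all such sets that are connected and of class $C^{1,1}$.

The data are a viscosity $\nu>0$, a convection constant $\gamma\ge0$, a force $f\in L^2(\D;\R^2)$, an initial velocity $u_0\in L^2(\D;\R^2)$ and a target $u_D\in H^1(\omega;\R^2)$. For $\Omega\in\Oad$, the dynamic velocity $u$ solves
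\begin{equation}\label{eq:dyn}
\left\{\begin{aligned}
\partial_tu-\nu\Delta u+\gamma(u\cdot\nabla)u+\nabla p&=f,\quad \nabla\cdot u=0&&\text{in }\Omega\times(0,T),\\
u&=0&&\text{on }\partial\Omega\times(0,T),\\
u(0)&=u_0&&\text{in }\Omega,
\end{aligned}\right.
\end{equation}
and the stationary velocity $v$ solves
\begin{equation}\label{eq:stat}
\left\{\begin{aligned}
-\nu\Delta v+\gamma(v\cdot\nabla)v+\nabla q&=f,\quad \nabla\cdot v=0&&\text{in }\Omega,\\
v&=0&&\text{on }\partial\Omega.
\end{aligned}\right.
\end{equation}
We write $(\cdot,\cdot)_\omega$ and $\|\cdot\|_\omega$ for the inner product and norm of $H^1(\omega;\R^2)$, so that $\|\varphi\|_\omega^2=\int_\omega(|\varphi|^2+|\nabla\varphi|^2)\dd x$. The two design problems are
\begin{align}
J_T^*&:=\inf_{\Omega\in\Oad}J_T(\Omega),& J_T(\Omega)&:=\frac\nu T\int_0^T\|u(t)-u_D\|_\omega^2\dd t,\label{eq:PT}\\
J_s^*&:=\inf_{\Omega\in\Oad}J_s(\Omega),& J_s(\Omega)&:=\nu\|v-u_D\|_\omega^2.\label{eq:Ps}
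\end{align}
When minimizers $\Omega_T$ and $\Omega_s$ are given, as in \cite[Theorem 5.1]{simon}, we have $J_T^*=J_T(\Omega_T)$ and $J_s^*=J_s(\Omega_s)$. That theorem asserts, under the smallness condition recalled in the next section, that
\begin{equation}\label{eq:simon}
|J_T^*-J_s^*|\le c\Big(\frac1T+\frac1{\sqrt T}\Big)
\end{equation}
with $c=c(u_0,u_D,f,1/\nu,\D)$. We shall prove the stronger estimate
\begin{equation}\label{eq:goal}
|J_T^*-J_s^*|\le\sup_{\Omega\in\Oad}|J_T(\Omega)-J_s(\Omega)|\le\frac cT\qquad\text{for all }T>0.
\end{equation}

\section{Existence and uniqueness of the states}\label{sec:states}

For $\Omega\in\Oad$, let $(\cdot,\cdot)$ and $\|\cdot\|$ be the $L^2(\Omega)$ inner product and norm, and put
\begin{align*}
V(\Omega)&=\{\varphi\in H_0^1(\Omega;\R^2):\nabla\cdot\varphi=0\},\\
H(\Omega)&=\{\varphi\in L^2(\Omega;\R^2):\nabla\cdot\varphi=0,\ \varphi\cdot n=0\text{ on }\partial\Omega\}.
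\end{align*}
As in \cite{simon}, let $\tilde c$ be a Poincar\'e constant valid for all admissible domains. Any such constant may be used, and extension by zero shows that the Poincar\'e constant of $\D$ is one. With $L:=(1+\tilde c^2)^{1/2}$, we thus have
\begin{equation}\label{eq:poincare}
\|\varphi\|\le\tilde c\,\|\nabla\varphi\|,\qquad \|\varphi\|_\omega\le L\|\nabla\varphi\|\qquad\text{for all }\Omega\in\Oad,\ \varphi\in V(\Omega).
\end{equation}
Set $b(y,z,\varphi):=((y\cdot\nabla)z,\varphi)$. Integration by parts gives $b(y,z,z)=0$ for $y,z\in V(\Omega)$, and therefore
\begin{equation}\label{eq:b}
b(y,y,y-z)-b(z,z,y-z)=b(y-z,z,y-z).
\end{equation}

A \emph{weak solution} of \eqref{eq:dyn} is a function $u\in L^2(0,T;V(\Omega))$ with $\partial_tu\in L^2(0,T;V(\Omega)^*)$ and $u(0)=u_0$ such that, for a.e.\ $t$,
\begin{equation}\label{eq:weakdyn}
\langle\partial_tu,\varphi\rangle+\nu(\nabla u,\nabla\varphi)+\gamma b(u,u,\varphi)=(f,\varphi)\qquad\text{for all }\varphi\in V(\Omega).
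\end{equation}
In \cite{simon} it is assumed that $u_0|_\Omega\in H(\Omega)$. If this fails, we take for $u(0)$ the orthogonal projection of $u_0|_\Omega$ onto $H(\Omega)$. In both cases $\|u(0)\|\le\|u_0\|_{L^2(\D)}$. A \emph{weak solution} of \eqref{eq:stat} is a function $v\in V(\Omega)$ such that
\begin{equation}\label{eq:weakstat}
\nu(\nabla v,\nabla\varphi)+\gamma b(v,v,\varphi)=(f,\varphi)\qquad\text{for all }\varphi\in V(\Omega).
\end{equation}

We use two textbook facts, valid on bounded Lipschitz open sets in the plane.
\begin{itemize}
\item[(a)] System \eqref{eq:dyn} has exactly one weak solution, and \eqref{eq:stat} has at least one \cite[Theorems III.3.1, III.3.2 and II.1.2]{temam}. This serves only to define the cost functionals.
\item[(b)] If $w\in L^2(0,T;V(\Omega))$ and $\partial_tw\in L^2(0,T;V(\Omega)^*)$, then $w\in C([0,T];H(\Omega))$, and $\|w\|^2$ is absolutely continuous with derivative $2\langle\partial_tw,w\rangle$ \cite[Lemma III.1.2]{temam}.
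\end{itemize}

From now on we write $F:=\|f\|_{L^2(\D)}$ and assume that
\begin{equation}\label{eq:small}
\sqrt2\,\gamma\,\tilde c^2F\le\nu^2.
\end{equation}
With strict inequality, this is the uniqueness condition of \cite[Theorem 3.1(ii)]{simon}. It is a standing assumption of that paper and is used there in the proof of \eqref{eq:simon}.

\begin{lemma}\label{lem:stat}
For each $\Omega\in\Oad$, the weak solution $v$ of \eqref{eq:stat} is unique and satisfies
\begin{equation}\label{eq:v}
\|\nabla v\|\le\frac{\tilde cF}\nu,\qquad 2\gamma|b(\varphi,v,\varphi)|\le\nu\|\nabla\varphi\|^2\quad\text{for all }\varphi\in V(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
The first bound follows by testing \eqref{eq:weakstat} with $v$. For the second we recall Ladyzhenskaya's inequality \cite{lady} with its usual proof, in order to fix the constant. A smooth compactly supported field satisfies $|\varphi(x)|^2\le\int_\R|\varphi||\partial_i\varphi|\dd x_i$ for $i=1,2$, as one sees by integrating $\partial_i|\varphi|^2$ from both ends of the line. Multiplying these two bounds and integrating over $\R^2$ gives
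\[
\|\varphi\|_{L^4}^4\le\|\varphi\|^2\|\partial_1\varphi\|\|\partial_2\varphi\|\le\tfrac12\|\varphi\|^2\|\nabla\varphi\|^2,
\]
which extends to $H_0^1$ by density. Hence, by \eqref{eq:poincare} and \eqref{eq:small},
\[
2\gamma|b(\varphi,v,\varphi)|\le2\gamma\|\nabla v\|\|\varphi\|_{L^4}^2\le\frac{\sqrt2\,\gamma\tilde c^2F}{\nu}\|\nabla\varphi\|^2\le\nu\|\nabla\varphi\|^2.
\]
If $v+\varphi$ is another solution, then \eqref{eq:b} gives $\nu\|\nabla\varphi\|^2=-\gamma b(\varphi,v,\varphi)\le\frac\nu2\|\nabla\varphi\|^2$, so $\varphi=0$.
\end{proof}

\section{Proof of estimate (\ref{eq:goal})}\label{sec:proof}

\begin{theorem}\label{thm:main}
Let $f,u_0\in L^2(\D;\R^2)$ and $u_D\in H^1(\omega;\R^2)$, and assume \eqref{eq:small}. Then \eqref{eq:goal}, and in particular \eqref{eq:simon}, holds with
\[
c=L^2R^2+4\tilde cLMR,\qquad R:=\|u_0\|_{L^2(\D)}+\frac{\tilde c^2F}\nu,\qquad M:=\|u_D\|_\omega+\frac{L\tilde cF}\nu.
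\]
\end{theorem}

\begin{proof}
Fix $\Omega\in\Oad$, and set $w:=u-v$ and $E:=\|w\|^2$. By \eqref{eq:poincare} and \eqref{eq:v}, we have $E(0)\le R^2$ and $\|v-u_D\|_\omega\le M$. Subtract \eqref{eq:weakstat} from \eqref{eq:weakdyn} and test with $w(t)$. By (b), \eqref{eq:b} and \eqref{eq:v},
\begin{equation}\label{eq:energy}
-E'=2\nu\|\nabla w\|^2+2\gamma b(w,v,w)\ge\nu\|\nabla w\|^2\qquad\text{a.e.\ in }(0,T).
\end{equation}
Thus $E$ is non-increasing, and if $w$ vanishes at some time, it vanishes from then on. As long as $E>0$, we divide \eqref{eq:energy} by $\sqrt E$ and use $\sqrt E\le\tilde c\|\nabla w\|$ to get
\[
-2\tilde c\,\big(\sqrt E\,\big)'\ge\nu\|\nabla w\|.
\]
Integrating the two inequalities up to the first zero of $E$, or up to $T$ if there is none, yields
\begin{equation}\label{eq:integrals}
\nu\int_0^T\|\nabla w\|^2\dd t\le R^2,\qquad \nu\int_0^T\|\nabla w\|\dd t\le2\tilde cR.
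\end{equation}
Now expand the square of $u-u_D=w+(v-u_D)$. By \eqref{eq:poincare} and \eqref{eq:integrals},
\[
T\,|J_T(\Omega)-J_s(\Omega)|=\nu\left|\int_0^T\Big(\|w\|_\omega^2+2(w,v-u_D)_\omega\Big)\dd t\right|\le L^2R^2+2LM\cdot2\tilde cR=c.
\]
The constant does not depend on $\Omega$. Since the infima of two functions differ by at most their uniform distance, \eqref{eq:goal} follows.
\end{proof}

\begin{remark}
(i) For \eqref{eq:simon} alone, the division by $\sqrt E$ can be skipped. The triangle inequality in $L^2(0,T;H^1(\omega))$ and the first bound in \eqref{eq:integrals} give $|J_T(\Omega)^{1/2}-J_s(\Omega)^{1/2}|\le LR/\sqrt T$. Since $J_s(\Omega)\le\nu M^2$, it follows that
\[
|J_T(\Omega)-J_s(\Omega)|\le \frac{L^2R^2}T+\frac{2\sqrt\nu\,LMR}{\sqrt T}.
\]

(ii) The constant $c$ does not involve $\gamma$, and it remains bounded up to equality in \eqref{eq:small}.

(iii) With $\gamma=0$, and with $H_0^1(\Omega)$ and $L^2(\Omega)$ in place of $V(\Omega)$ and $H(\Omega)$, the proof applies to the heat equation on arbitrary open sets $\Omega$ with $\omega\subset\Omega\subset\D$. It therefore also improves the large-time rate in \cite[Theorem 1.1]{tzz} from $1/\sqrt T$ to $1/T$.
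\end{remark}

\section{Convergence of shape solutions}\label{sec:shapes}

For sets in $\Oad$, we write $\Omega_n\to\Omega$ if $\chi_{\Omega_n}\to\chi_\Omega$ in $L^1(\D)$ and each compact subset of $\Omega$ lies in $\Omega_n$ for large $n$. Convergence of the characteristic functions in the $L^\infty$ norm is a special case, since for Lipschitz sets it forces $\Omega_n=\Omega$ for large $n$.

For fixed $\varepsilon>0$, let $\Oad^\varepsilon$ be the family of all open sets $\Omega$ with $\omega\subset\Omega\subset\D$ that have the $\varepsilon$-cone property of D.~Chenais \cite{chenais}. Its members are Lipschitz, and every sequence in $\Oad^\varepsilon$ has a subsequence converging in the above sense to a member of $\Oad^\varepsilon$ \cite[Theorems 2.4.7 and 2.4.10]{hp}.

The next result is the counterpart of \cite[Corollary 5.2]{simon}. It covers exact minimizers ($\delta_T=0$) as well as approximate ones, which always exist.

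\begin{corollary}\label{cor:shapes}
Under the hypotheses of Theorem~\ref{thm:main}, let $\Omega_T\in\Oad$ satisfy $J_T(\Omega_T)\le J_T^*+\delta_T$, where $\delta_T\to0$ as $T\to\infty$. Then
\begin{equation}\label{eq:near}
0\le J_s(\Omega_T)-J_s^*\le\frac{2c}T+\delta_T.
\end{equation}
If $T_n\to\infty$ and $\Omega_{T_n}\to\Omega^*\in\Oad$, then $\Omega^*$ solves \eqref{eq:Ps}. If $\Oad=\Oad^\varepsilon$, every sequence $T_n\to\infty$ has a subsequence along which such a limit exists.
\end{corollary}

\begin{proof}
By \eqref{eq:goal}, $J_s(\Omega_T)\le J_T^*+\delta_T+c/T\le J_s^*+\delta_T+2c/T$, which gives \eqref{eq:near}.

Let $v_n$ be the stationary state on $\Omega_{T_n}$, extended by zero. By \eqref{eq:v} and Rellich's theorem, a subsequence converges to some $v^*$ weakly in $H_0^1(\D)$ and strongly in $L^4(\D)$. The limit is divergence-free, and it vanishes a.e.\ outside $\Omega^*$ because $v_n=\chi_{\Omega_{T_n}}v_n$. As $\Omega^*$ is Lipschitz, $v^*\in V(\Omega^*)$.

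Each divergence-free $\varphi\in C_c^\infty(\Omega^*;\R^2)$ belongs to $V(\Omega_{T_n})$ for large $n$, so we can pass to the limit in \eqref{eq:weakstat}. Such fields are dense in $V(\Omega^*)$ \cite[Theorem I.1.6]{temam}. Hence $v^*$ is the stationary state on $\Omega^*$. Weak lower semicontinuity of the norm and \eqref{eq:near} give $J_s(\Omega^*)\le\lim_nJ_s(\Omega_{T_n})=J_s^*$. The last assertion is the compactness of $\Oad^\varepsilon$.
\end{proof}

\begin{remark}
In \cite[Section 4 and Corollary 5.2]{simon}, optimal shapes and a limit shape are asserted to exist in the whole class $\Oad_\omega$. Each member of that class has the cone property, but there is no common $\varepsilon$. Section~\ref{sec:nonexistence} shows that these existence assertions need an additional hypothesis, such as the uniform cone property used above. Estimate \eqref{eq:simon} is not affected, since Theorem~\ref{thm:main} holds for $\Oad_\omega$ whether or not the infima are attained.
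\end{remark}

\section{Two Examples}\label{sec:examples}

\subsection{Optimality of the Rate}

Let $\Oad$, $\nu$ and $\gamma$ be arbitrary. Take $f=0$, $u_D=0$, and a non-zero divergence-free $u_0\in C_c^\infty(\omega;\R^2)$. Then $v=0$ on every domain, so $J_s^*=0$.

Let $T\ge1$ and $\Omega\in\Oad$, and put $X:=(\int_0^1\|u\|_\omega^2\dd t)^{1/2}$. Testing \eqref{eq:weakdyn} with $(1-t)u_0$ and integrating over $(0,1)$ gives
\[
\|u_0\|^2=\int_0^1\Big((u,u_0)+(1-t)\big[\nu(\nabla u,\nabla u_0)+\gamma b(u,u,u_0)\big]\Big)\dd t\le K(X+X^2).
\]
Here $K$ depends only on $u_0$, $\nu$ and $\gamma$, because $u_0$ is smooth and supported in $\omega$. Hence $X\ge a$ for some $a>0$ independent of $\Omega$ and $T$. Since $J_T(\Omega)\ge\nu X^2/T$, we conclude that
\[
\frac{\nu a^2}T\le J_T^*-J_s^*\le\frac cT\qquad\text{for all }T\ge1.
\]

\subsection{A Problem without an Optimal Shape}\label{sec:nonexistence}

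Let $\D=(-2,2)^2$, let $\omega$ be the unit disc, and take $\Oad=\Oad_\omega$, $\nu=1$, $\gamma=0$ and $f=\chi_\omega x^\perp$, where $x^\perp=(-x_2,x_1)$. Let $z\in V(\D)$ be the Stokes flow in $\D$ with this force, and set $u_D=z|_\omega$. We claim that $J_s$ has no minimizer.

The state $v$ on $\Omega$, extended by zero, is the orthogonal projection of $z$ onto $V(\Omega)$ for the inner product $\int_\D\nabla y:\nabla\varphi\dd x$. The admissible domains $\{x_1^{2n}+x_2^{2n}<2^{2n}\}$ increase to $\D$, so the union of their spaces $V$ is dense in $V(\D)$. Hence $J_s^*=0$.

Suppose that $J_s(\Omega)=0$ for some $\Omega\in\Oad_\omega$. Then $v=z$ on $\omega$, and
\[
\int_\D|\nabla(z-v)|^2\dd x=\int_\D\nabla z:\nabla(z-v)\dd x=\int_\omega f\cdot(z-v)\dd x=0.
\]
Thus $z$ vanishes on the open set $\D\setminus\overline\Omega$, which is non-empty because the square is not of class $C^{1,1}$. In the connected set $\D\setminus\overline\omega$ the field $z$ is biharmonic, hence analytic, and so it vanishes throughout that set.

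Choose $\eta\in C_c^\infty(\D)$ equal to $1$ near $\overline\omega$, and let $\varphi=\nabla^\perp(\eta|x|^2/2)\in V(\D)$. Then $\varphi=x^\perp$ near the support of $z$, so $\nabla\varphi$ is constant there. Since $\int_\D\nabla z\dd x=0$, we reach the contradiction
\[
0=\int_\D\nabla z:\nabla\varphi\dd x=\int_\D f\cdot\varphi\dd x=\int_\omega|x|^2\dd x>0.
\]

\section{Conclusion}

The comparison of the dynamic and stationary optimal values follows from the energy inequality \eqref{eq:energy}, and its optimal order is $1/T$. The geometry enters the estimate only through a Poincar\'e constant. Compactness of the admissible family is needed only when one asks for optimal or limiting shapes.

Estimate \eqref{eq:near} controls the stationary cost of a dynamic optimal shape. A rate for the distance between the shapes themselves would require a growth condition for $J_s$ near its minimizers, and we leave that question open.

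\end{document}
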